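# Exact flocking phase for optimal collision avoidance in swarms of two-heading run-and-tumble particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory predicts that self-propelled agents who pay both for collisions and for steering should flock when they are dense enough. We prove this for a many-body control problem with contact interactions, in the thermodynamic limit and in every dimension. The agents have two headings. They run along parallel lanes, reverse at random and hop between lanes. A central controller chooses their initial configuration, changes their rates at a relative-entropy price, and pays for each head-on collision. Above an explicit critical density we obtain the optimal cost and the spontaneous polarization in closed form, for all values of the speed, the noise and the collision cost. If the lanes are coupled, or there is only one, every asymptotically optimal strategy at such a density has long-range order without an external field. Below the critical density we prove that the cost formula fails and that the spontaneous polarization tends to zero at the threshold. We do not determine the low-density phase.

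## 1. Introduction

Models of collective motion usually postulate that agents align with their neighbours [1]. Borra, Cencini and Celani [2] asked whether alignment can instead be derived from a goal. They charged active Brownian particles for collisions and for control, and reduced the optimization to a linear many-body problem [3]. Assuming independent agents and a homogeneous swarm, they found a continuous transition to a polarized state. They left open the effect of spatial structure and of other kinds of noise.

Spatial structure could change the answer. Agents who can dodge one another may not need to align, and local alignment need not survive over long distances. Does the optimum of the full problem flock in an infinite system with local interactions? If so, at what density and at what cost?

We address these questions in a geometry like that of the active Ising model [4], where agents have two headings and diffuse sideways. The rotational noise of [2] is thus replaced by random reversals. Order is delicate even in this setting: the flocks produced by the local rule of the active Ising model have been found to be only metastable [5].

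Rigorous results are available for mean-field synchronization games [6,7]. For particles with local interactions, collective motion in the equivalent biased ensembles has been studied by simulations and variational bounds [8,9]. The non-crossing probability of two run-and-tumble particles is known [10]. For a related one-dimensional lattice model, a polarized ground state has been proved without reversals and observed numerically with them [11]. To our knowledge, flocking has not been proved for an optimally controlled noisy swarm with local costs in two or more dimensions.

Our method exchanges the roles of time and of the direction of motion. Read sideways, the trajectories form a Markov process of pair creation and annihilation. On one lane this is the deformed polynuclear growth model of Aggarwal, Borodin and Wheeler [12], whose Poisson stationary states are known [13–15]. Quarter-turns of such line diagrams also appear in [16].

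The closest earlier results concern a planar lattice relative of that model, the ferroelectric six-vertex model [17–19]. In particular, Aggarwal [19] classified its pure states in the coexistence region by comparing partition functions with those of a stochastic model, and we borrow this idea. With several lanes the problem is no longer planar, and we use neither height functions nor a Bethe ansatz. The main new tool is a sum rule for all nearly optimal strategies, with an error that is uniform in the number of lanes.

We define the problem in Sec. 2.1 and state the results in Sec. 2.2. Sections 2.3 and 2.4 introduce the sideways process and the sum rule, and Sec. 2.5 deduces the transition. Section 3 compares the solution with mean-field control, and Sec. 4 discusses what remains open. The longer proofs are in the Appendices.

## 2. Optimal solution of the many-body problem

### 2.1. Collision avoidance on lanes as a control problem

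Let $d\ge1$. The domain is $\Lambda=(\mathbb R/L\mathbb Z)\times\Gamma$, where $\Gamma=(\mathbb Z/W\mathbb Z)^{d-1}$ is the set of lanes. Its volume is $V=L|\Gamma|$.

Agent $i\in\{1,\dots,N\}$ has position $x_i$, lane $y_i$ and heading $\sigma_i=\pm1$, and moves according to $\dot x_i=u_0\sigma_i$. Without control the agents are independent. Each reverses at rate $D>0$ and hops to each neighbouring lane at rate $\nu\ge0$. We write $\bar\nu=2(d-1)\nu$, and $P_z$ for the uncontrolled law on $[0,T]$ started from $z$.

A *collision* occurs when two agents with opposite headings pass each other in the same lane. It costs $g\in(0,\infty]$, where $g=\infty$ means that collisions are forbidden.

A *strategy* chooses an initial configuration $z$, with distinct $x_i$ for agents of equal heading. It then chooses all the jump rates as functions of the history of the swarm. Replacing a rate $f_0$ by $f$ costs $f\ln(f/f_0)-f+f_0$ per unit time. The expected control cost is the relative entropy $H(Q|P_z)$ of the controlled law $Q$, the analogue of the quadratic cost in [2].

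Let $\mathcal N$ be the number of collisions. As in [2], we allow a small reward $\epsilon\ge0$ for one heading. The polarization and the cost per unit time and volume are

$$
m(Q)=\frac1{NT}E_Q\int_0^T\sum_i\sigma_i\,dt,\qquad
\bar C_\epsilon(Q)=\frac{H(Q|P_z)+gE_Q\mathcal N}{TV}-\epsilon\frac NV\,m(Q). \tag{1}
$$

Put $q=e^{-g}$ and $\kappa=1-q$. By the Gibbs variational principle,

$$
\inf\bar C_\epsilon=-\frac1{TV}\ln\sup_z Z(z),\qquad
Z(z)=E_{P_z}\Big[q^{\mathcal N}e^{\epsilon\int_0^T\sum_i\sigma_i\,dt}\Big], \tag{2}
$$

where $Z$ is the many-body desirability.

The *thermodynamic limit* is any sequence of systems with

$$
L\to\infty,\qquad T/L\to\infty,\qquad N/V\to\delta>0,
$$

and, if $d\ge2$, with $W\to\infty$ and $\ln W=o(L)$. The horizon $T$ may grow arbitrarily fast. The parameters $u_0,D,\nu,g$ stay fixed. A sequence of strategies is *optimal* if $\bar C_\epsilon(Q)-\inf\bar C_\epsilon\to0$.

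Brackets $\langle\cdot\rangle$ denote the expectation under $Q$, averaged over a reference point $(t_0,x_0,y)$ chosen uniformly in $[2L/u_0,\,T-2L/u_0]\times\Lambda$.

### 2.2. Cost, polarization and long-range order

Define the critical density and the tradeoff parameter by

$$
\delta_c=\frac{D}{u_0(1-e^{-g})},\qquad h=\frac{\delta}{\delta_c},
$$

and set

$$
C_*(\delta)=D\Big(\delta-\frac{\delta_c}2\Big),\qquad m_*(\delta)=\sqrt{1-h^{-2}}\quad(h\ge1). \tag{3}
$$

None of these quantities depends on $d$ or $\nu$. The following statements hold in the thermodynamic limit. The positive constants $c,C$ may depend on the fixed parameters.

**Theorem 1 (cost).** *If $h\ge1$, then $\inf\bar C_0\to C_*(\delta)$. If $h<1$, then*

$$
\liminf\,\inf\bar C_0\ge C_*(\delta)+c(1-h)^4,
$$

*with $c$ independent of $h$.*

Thus no limit of the optimal cost is analytic across $h=1$.

**Theorem 2 (spontaneous polarization).** *Let $\epsilon>0$, and let $m$ be a limit point of $m(Q)$ along an optimal sequence. If $h>1$, then*

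$$
m_*\le m\le m_*+C\epsilon^{1/3},
$$

*with $C$ depending on $h$. Moreover $m\to0$ as $(h,\epsilon)\to(1,0)$, from either side of $h=1$.*

**Theorem 3 (order without a field).** *Let $\epsilon=0$ and $h\ge1$. Every optimal sequence has the following properties.*

*(a) In the average $\langle\cdot\rangle$, the numbers of reversals and of collisions per unit time and volume tend to $D\delta_c$ and $u_0e^{-g}\delta_c^2/2$, respectively.*

*(b) Let $n_\pm$ count the passages with heading $\pm1$ through $(x_0,y)$ during $[t_0,t_0+2R]$. If the thermodynamic limit is followed by $R\to\infty$, then*

$$
\frac{n_+}{2u_0R}\cdot\frac{n_-}{2u_0R}\longrightarrow\frac{\delta_c^2}{4}\quad\text{in probability.}
$$

*(c) Suppose that $d=1$ or $\nu>0$. Let $M_r$ be the sum of the headings at time $t_0$ in the cube of side $r$ with corner $(x_0,y)$. For every integer $r\ge1$,*

$$
\liminf\frac{\langle|M_r|\rangle}{r^d}\ge\delta-\delta_c. \tag{4}
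$$

For $h>1$ the bound (4) is positive and does not decay with $r$. This is the sense in which the order is long-ranged. Independent unbiased headings would give $O(r^{-d/2})$.

In the proofs we choose the unit of time so that $u_0=1$, and we put

$$
p=\frac{D\delta_c}2=\frac{\kappa\delta_c^2}2,\qquad\text{so that}\quad C_*(\delta)=D\delta-p.
$$

### 2.3. Trajectories read sideways

Use the coordinates $\xi=(t+x)/2$ and $\zeta=(t-x)/2$, for which $dt\,dx=2\,d\xi\,d\zeta$. A trajectory becomes a staircase. It goes right when $\sigma=+1$ and up when $\sigma=-1$, and its length is the elapsed time.

A *run* is a maximal straight piece, regardless of hops. A reversal from $-1$ to $+1$ is a *birth*, because two runs start there as $x$ increases. The opposite reversal is a *death*.

Let $\ell=L/2$. Periodicity identifies $(\xi,\zeta)$ with $(\xi+\ell,\zeta-\ell)$. The squares $[k\ell,(k+1)\ell]\times[0,\ell]$ therefore tile space-time, and each agent crosses them successively. We may shift this tiling. We ignore the null set of shifts for which a trajectory follows an edge or hits a corner.

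The *diagram* $\gamma$ of a square consists of the pieces of trajectories in it, with their lanes. Its *entrance data* $\omega$ are the entry points on the left and bottom edges, with their lanes. Let $|\gamma|$ be its total length, and let $n_b,n_d,n_c,n_h$ count its births, deaths, collisions and hops. If $P_\omega$ is the uncontrolled law of $\gamma$, define

$$
\mathbb W_\omega(d\gamma)=e^{D|\gamma|}q^{n_c}P_\omega(d\gamma)
=D^{n_b+n_d}\,q^{n_c}\,\nu^{n_h}e^{-\bar\nu|\gamma|}\,d_\omega\gamma. \tag{5}
$$

Here $d_\omega\gamma$ is counting measure on the discrete data, times Lebesgue measure on the positions of the hops and on the constant coordinate of each non-initial run.

The *sideways process* generates a diagram using $x$ as its time.

1. Sources on the left edge emit lines going right. Sources on the top edge emit lines going down.
2. In each lane, births form a Poisson process of intensity $p\,dt\,dx$. Each emits one line going right and one going down.
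3. Each line hops to each neighbouring lane at rate $\nu$.
4. Two lines that meet in the same lane both stop with probability $\kappa$, and cross with probability $q$.

Simultaneous meetings, if any, are treated in order of $t$.

**Lemma 4.** *For entrance data $\omega$ of $N$ agents there is a probability measure $S_\omega$ such that*

$$
\mathbb W_\omega\le (C\ell|\Gamma|)^{2N}\,e^{2p\ell^2|\Gamma|}\,S_\omega. \tag{6}
$$

*It is a mixture of sideways processes with prescribed sources and at most $N$ prescribed extra births. The same holds for a mixture $S'_\omega$ of mirror-image processes, which run towards decreasing $x$ and exchange births with deaths.*

The proof is in Appendix A. We now apply the lemma to an arbitrary strategy of finite cost.

Consider the squares contained in $0<t<T$. There are at most $T/\ell$ of them, and they cover the times $[2\ell,T-2\ell]$. Let $Q_k$ be the conditional law of the $k$th diagram, given the first entrance data and the earlier diagrams. Under $P_z$ this conditional law is $P_{\omega_k}$. The chain rule for relative entropy and (6) give

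$$
\begin{aligned}
TV\bar C_0(Q)&\ge\sum_kE_Q\big[H(Q_k|P_{\omega_k})+g\,n_c(\gamma_k)\big]\\
&\ge\sum_kE_QH(Q_k|S_{\omega_k})+DN(T-4\ell)-pTV-\frac{2NT}{\ell}\ln(C\ell|\Gamma|).
\end{aligned}
$$

The last term is $o(TV)$. The same argument applies to $S'$, so

$$
\max\Big\{\sum_kE_QH(Q_k|S_{\omega_k}),\ \sum_kE_QH(Q_k|S'_{\omega_k})\Big\}\le\eta\,TV,
\qquad \eta=\bar C_0(Q)-C_*(\delta)+o(1). \tag{7}
$$

The $o(1)$ is independent of the strategy and of the shift. We enlarge it so that $\eta\ge1/\ell$.

Relative entropy is nonnegative, so (7) proves that $\liminf\inf\bar C_0\ge C_*(\delta)$ at every density. The matching upper bound is constructed in Appendix B.

**Proposition 5.** *Let $\hat\delta=\max(\delta,\delta_c)$. Then*

$$
\limsup\,\inf\bar C_\epsilon\le C_*(\hat\delta)-\epsilon\hat\delta\,m_*(\hat\delta)+\epsilon(\hat\delta-\delta). \tag{8}
$$

### 2.4. A sum rule for nearly optimal strategies

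By (7), a strategy with small excess cost $\eta$ resembles the sideways process in both directions of $x$. We compare the two descriptions.

Assume that $\eta\le1$ and $1\le R\le\ell/20$. Measure $t$ and $x$ from the reference point, and consider the window $-R\le t\le3R$, $|x|\le R$. The *slice* at $x$ lists the time, lane and heading of every passage through $x$ in this window. We write $A\simeq A'$ if $|A-A'|\le CR^2\sqrt\eta$.

A *test function* $\phi$ assigns a uniformly bounded number to an event in the window. It may depend on the location of the event and on the slice there, with the participating lines removed. For a hop it may also depend on the heading of the hopping line. Hops are oriented by increasing $x$.

**Lemma 6.** *For events in the reference lane,*

$$
\Big\langle\sum_{\rm births}\phi\Big\rangle\simeq p\iint\langle\phi\rangle\,dt\,dx\simeq\Big\langle\sum_{\rm deaths}\phi\Big\rangle,
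\qquad
\kappa\Big\langle\sum_{\rm collisions}\phi\Big\rangle\simeq q\Big\langle\sum_{\rm deaths}\phi\Big\rangle. \tag{9}
$$

*For neighbouring lanes $y_1,y_2$, one of which is the reference lane,*

$$
\nu\Big\langle\int\sum_{\text{passages in }y_1}\phi\,dx\Big\rangle
\simeq\Big\langle\sum_{\text{hops }y_1\to y_2}\phi\Big\rangle
\simeq\nu\Big\langle\int\sum_{\text{passages in }y_2}\phi\,dx\Big\rangle. \tag{10}
$$

*The constants are uniform for bounded $\delta$.*

In the integrals, $\phi$ is evaluated as if the event occurred at the indicated point or passage. The proof is in Appendix C.

Let $n_+(x)$ count the passages with heading $+1$ through $x$, in the reference lane, at times in $[x,x+2R]$. Let $n_-(x)$ count those with heading $-1$ at times in $[-x,-x+2R]$. These time intervals follow the runs, so the counts change only at births, deaths and hops. At $x=0$ they are the numbers $n_\pm$ of Theorem 3.

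**Proposition 7 (sum rule).** *Let $K=2\delta_cR$. Suppose that $|\chi(n_+,n_-)|\le C/(n_++n_-+K)$, and that adding one to either argument changes $\chi$ by at most $C/(n_++n_-+K)^2$. Then*

$$
\big|\big\langle(4n_+n_--K^2)\,\chi(n_+,n_-)\big\rangle\big|\le C\big(1+R^2\sqrt\eta\big). \tag{11}
$$

*Proof.* Let $F$ be a function of the ordered sequence of headings of the counted passages. Suppose that it changes by a bounded amount when one passage is added.

Given a slice $\pi$, add two passages of opposite headings at time $t$. Call the result $\pi_t^<$ if the $+1$ passage is placed first, and $\pi_t^>$ otherwise. As $x$ increases,

- a birth changes $\pi$ into $\pi_t^>$;
- a death changes $\pi_t^<$ into $\pi$;
- a collision changes $\pi_t^<$ into $\pi_t^>$.

Hence the change of $F$ between $x_1$ and $x_2$ equals

$$
\Big(\sum_{\rm births}-\sum_{\rm deaths}\Big)\big[F(\pi_t^>)-F(\pi)\big]
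-\Big(\sum_{\rm deaths}+\sum_{\rm collisions}\Big)\big[F(\pi_t^<)-F(\pi_t^>)\big]
+\Big(\sum_{\text{hops in}}-\sum_{\text{hops out}}\Big)\nabla F,
$$

where $\nabla F$ is the effect of adding the hopping passage to the reference lane. The first group has mean $\simeq0$ by (9), and so does the third by (10). Applying (9) to the second group gives

$$
\langle F(x_1)\rangle-\langle F(x_2)\rangle\simeq\frac p\kappa\int_{x_1}^{x_2}\!\!\int\big\langle F(\pi_t^<)-F(\pi_t^>)\big\rangle\,dt\,dx. \tag{12}
$$

The functions $n_+n_-\chi$ and $K^2\chi$ have bounded increments and do not depend on the order. By (12), their means are independent of $x$ up to $\simeq$.

Next let $U$ count the pairs of counted passages in which a $+1$ precedes a $-1$. This is an analogue of Glimm's interaction potential [20]. The function $F=U\chi$ has bounded increments, because $U\le n_+n_-$ and one passage changes $U$ by at most $n_++n_-$.

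At $x=-R$ we have $U=n_+n_-$, while at $x=R$ we have $U=0$. The difference $F(\pi_t^<)-F(\pi_t^>)$ equals $\chi(n_++1,n_-+1)$ on the set $|x|\le t\le2R-|x|$, and vanishes elsewhere. This set has area $2R^2$, and $2R^2p/\kappa=K^2/4$.

Thus (12) equates $\langle n_+n_-\chi\rangle$ at $x=-R$ with a weighted average over $x$ of $\frac14K^2\langle\chi(n_++1,n_-+1)\rangle$. Removing the shifts of the arguments costs $O(1)$. Moving both means to $x=0$ proves (11). ∎

### 2.5. The flocking transition

Fix $a>0$, and set $s=n_+/a+an_-$ and $\Delta=n_+/a-an_-$. Take $\chi=1/(s+K)$ in (11). Since $4n_+n_-=s^2-\Delta^2$,

$$
\Big\langle\frac{\Delta^2}{s+K}\Big\rangle=\langle s\rangle-K+O\big(1+R^2\sqrt\eta\big). \tag{13}
$$

Pass to a subsequence on which $m(Q)$ and $\eta$ converge, and call the limits $m$ and $\eta$. For fixed $R$ we have $\langle n_\pm\rangle\to R\delta(1\pm m)$. The left side of (13) is nonnegative. Choosing $R=\eta^{-1/4}$, or letting $R\to\infty$ if $\eta=0$, gives

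$$
\frac\delta2\Big(\frac{1+m}a+a(1-m)\Big)\ge\delta_c-C_a\,\eta^{1/4}. \tag{14}
$$

For $\eta\ge1$ this holds trivially after enlarging $C_a$.

*Proof of Theorem 1.* For $h\ge1$, combine (7) and (8). For $h<1$, take $a=1$ in (14). ∎

*Proof of Theorem 2.* For $h>1$, equations (1), (7) and (8) give

$$
0\le\eta\le\epsilon\delta(m-m_*).
$$

In particular $m\ge m_*$. With $a^2=(1+m_*)/(1-m_*)$, the left side of (14) equals $\delta_c-\delta h\,m_*(m-m_*)$. Therefore $m-m_*\le C[\epsilon(m-m_*)]^{1/4}$, which gives the upper bound.

If $(h,\epsilon)\to(1,0)$, then (8) forces $\eta\to0$. By (14), any limit of $m$ satisfies $(1+m)/a+a(1-m)\ge2$ for all $a>0$. Taking the infimum over $a$ gives $\sqrt{1-m^2}\ge1$, so the limit is zero. ∎

*Proof of Theorem 3.* Here $\eta\to0$ by Theorem 1. Part (a) is (9) with $\phi=1$.

For (b), take $\chi=(4n_+n_--K^2)/(n_++n_-+K)^3$ in (11). This gives

$$
\limsup\Big\langle\frac{(4n_+n_--K^2)^2}{(n_++n_-+K)^3}\Big\rangle\le C.
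$$

For $A\ge1$, the event $n_++n_->AR$ has probability at most $C/A$. Hence the limiting probability that $|4n_+n_-/K^2-1|>\tau$ is at most $C/A+CA^3/(\tau^2R)$. Let $R\to\infty$ and then $A\to\infty$.

For (c), take $a=1$ in (13) and use $|\Delta|\le s$. The net flux $J_y=n_+-n_-$ through one lane then satisfies

$$
\liminf\langle|J_y|\rangle\ge2R(\delta-\delta_c)-C. \tag{15}
$$

Appendix D shows that neighbouring lanes carry nearly the same flux, and deduces (4). ∎

## 3. Mean-field control vs optimal solution

The approximation of [2] restricts the search to independent, uniformly distributed agents. Let $\rho_\pm$ be the densities of the two headings, with $\rho_++\rho_-=\delta$. The cheapest reversal rates that maintain them are $D\sqrt{\rho_\mp/\rho_\pm}$, and the resulting cost is

$$
\bar C_{\rm MF}=D\big(\sqrt{\rho_+}-\sqrt{\rho_-}\big)^2+2u_0g\,\rho_+\rho_-.
$$

Minimizing over $\sqrt{\rho_+\rho_-}\le\delta/2$ gives the formulas (3), but with threshold $D/(u_0g)$ in place of $\delta_c$. In the flocking phase, the whole effect of correlations on the cost and on the spontaneous polarization is therefore the substitution

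$$
g\ \longmapsto\ 1-e^{-g}.
$$

In particular, the exponent $1/2$ of the polarization is exact in every dimension.

Independent control is nevertheless strictly suboptimal. For $h\ge1$ it loses

$$
\frac{D^2}{2u_0}\Big(\frac1{1-e^{-g}}-\frac1g\Big)
$$

per unit time and volume. As $g\to\infty$ its threshold tends to zero, whereas the exact threshold tends to $D/u_0$, or one agent per mean free run in each lane.

## 4. Discussion

For two-heading agents, the tradeoff between collisions and control produces flocking in an infinite system with contact interactions. The solution needs no tuning of the parameters and no assumption on the form of the control.

Three limitations remain. First, we have not proved that the spontaneous polarization vanishes for every $h<1$, and we do not expect the exponent $4$ in Theorem 1 to be sharp. Second, we do not identify the optimal feedback, which may use information about distant agents, and we do not claim that the finite-volume optimum is spatially homogeneous. Third, the sideways process relies on there being exactly two headings. Whether the optimum breaks the continuous rotational symmetry of the model in [2] remains open.

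## Appendices

### Appendix A. Proof of Lemma 4

Fix the sources and births of a diagram $\gamma$. The sideways process then produces $\gamma$ with density $\kappa^{n_d}q^{n_c}\nu^{n_h}e^{-\bar\nu|\gamma|}$ in the hop positions. Vertical runs are read downwards, which does not change their weight because the hop rates are symmetric.

Since $D=\kappa\delta_c$,

$$
D^{n_b+n_d}=(2p)^{n_b}\,\kappa^{n_d}\,\delta_c^{\,n_d-n_b}. \tag{A.1}
$$

Births and deaths alternate along each trajectory, so $|n_d-n_b|\le N$. Up to a factor $C^N$, the measure $\mathbb W_\omega$ is thus obtained by integrating the sideways law over sources and births, with weight $2p$ per birth, and keeping only the outcomes with entrance data $\omega$.

We identify the integration variables. The left sources are given by $\omega$. Every non-initial horizontal run starts at a birth. Every vertical run ends at a birth or on the top edge. The free coordinates therefore fall into three groups.

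1. Each initial vertical run has a prescribed $\xi$. It ends on the top edge in some lane, or at a birth with free lane and free $\zeta$. The total mass of these choices is at most $|\Gamma|(1+2p\ell)$ per run.
2. There are at most $N$ other top sources, with free lanes and positions. Their total mass is at most $(1+\ell|\Gamma|)^N$.
3. Every other birth has a free lane and two free coordinates. The measure on these births is $e^{2p\ell^2|\Gamma|}$ times the Poisson law of intensity $2p\,d\xi\,d\zeta$ in each lane.

Dropping the restriction on the outcome only increases the measure. Normalizing the first two groups gives the mixture $S_\omega$ and the bound (6). The reflection $x\mapsto-x$ exchanges $\xi$ and $\zeta$ and preserves the model, which gives $S'_\omega$. ∎

### Appendix B. Proof of Proposition 5

Fix $\delta'>\hat\delta$ and put $\alpha=\delta'(1+m_*(\delta'))$ and $\beta=\delta'(1-m_*(\delta'))$. Then $\alpha\beta=\delta_c^2$. Fix a small $\tau>0$, and let $B=\tau\ell$ and $\ell'=\ell-2B$. Constants below do not depend on $\tau$, and $\ell$ is large.

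**A flock in one square.** Run the sideways process in a square of side $\ell'$. In each lane, take independent Poisson sources of intensity $\alpha$ on the left edge and $\beta$ on the top edge. Call the law $\mathbb P$.

Let $\mathbb W=\int\mathbb W_\omega\,d\omega$, where $d\omega$ is Lebesgue measure on unordered entrance data. Counting the ends of runs gives

$$
n_b-n_d=n_{\rm right}-n_{\rm left}=n_{\rm bottom}-n_{\rm top},
$$

where the subscripts refer to the four edges. By (A.1),

$$
\mathbb P(d\gamma)=e^{-[2p\ell'^2+(\alpha+\beta)\ell']|\Gamma|}\,
\alpha^{(n_{\rm left}+n_{\rm right})/2}\,\beta^{(n_{\rm top}+n_{\rm bottom})/2}\,\mathbb W(d\gamma). \tag{B.1}
$$

The measure $\mathbb W$ has one Lebesgue coordinate for each run and each hop. By (5) it is invariant under a half-turn of the square, and by (B.1) so is $\mathbb P$. Hence the right and bottom edges also carry Poisson processes, of intensities $\alpha$ and $\beta$. On one lane this is the Burke property of [13–15].

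Call a diagram *regular* if, in every lane, every subinterval of every edge contains its expected number of points up to an error $B\min(\alpha,\beta)/3$. Poisson tail bounds show that regularity fails with probability at most $|\Gamma|e^{-c_\tau\ell}$, which tends to zero.

For regular diagrams, the numbers of points per edge and lane take at most $(C\ell)^{4|\Gamma|}$ joint values. Let $\mathcal G$ be the most probable class of regular diagrams with these numbers fixed, and let $\mathcal G'$ be its image under the half-turn. By (B.1),

$$
\mathbb W(\mathcal G)=\mathbb W(\mathcal G')\ge e^{(2p-C\tau)\ell^2|\Gamma|}. \tag{B.2}
$$

In each lane and for each heading, the exit counts of either class equal the entrance counts of the other. Both classes contain $N'=(\delta'+O(\tau))V$ agents.

The total horizontal length is the sum of the exit abscissae minus the sum of the entrance abscissae. By regularity it equals $(\alpha+O(\tau))\ell^2|\Gamma|$. The total vertical length is likewise $(\beta+O(\tau))\ell^2|\Gamma|$.

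**Joining the squares.** Place squares of side $\ell'$ with lower left corners at

$$
i(\ell+B,B)+j(B,\ell+B),\qquad i,j\in\mathbb Z.
$$

On the space-time cylinder only $i+j$ matters. Use $\mathcal G$ when $i+j$ is even and $\mathcal G'$ when it is odd.

Consider one lane of the square at the origin. Let $\zeta_1<\dots<\zeta_n$ be its exits on the right edge, and let $B+\zeta'_1<\dots<B+\zeta'_n$ be the entrances on the left edge of the next square. Regularity gives $|\zeta_k-\zeta'_k|<B$.

Choose $\ell>\xi_1>\dots>\xi_n>\ell-B$. Let the $k$th agent go right to $\xi_k$, up to $B+\zeta'_k$, and right again, without hopping. These paths do not cross. Agents leaving through the top edge follow the mirror-image construction.

The paths just described lie in the rectangle $[\ell-2B,\ell+B]\times[0,\ell-B]$, with its upper left and lower right $B\times B$ corners removed. This region, its mirror image, the square and all their lattice translates have disjoint interiors. The connections therefore create no collisions.

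Each connection has length at most $5B$ and two reversals. Give it the weight (5). Integrating over the $\xi_k$ produces a density, with respect to the new entrance coordinates, of at least

$$
\big(D^2e^{-5\bar\nu B}\big)^n\,\frac{B^n}{n!}.
$$

Since $n\le C\ell$, the product over all lanes and both headings is at least $e^{-C\tau\ell^2|\Gamma|}$.

**The desirability.** Each square advances time by $\ell+2B$. Take a chain of $T/(\ell+2B)+O(1)$ squares, the first lying before time $0$ and the last after time $T$. Include the reward $e^{\epsilon\int\sum_i\sigma_i dt}$ in its weight. By (B.2) and the estimates above, the total weight is at least

$$
\exp\big\{TV\big[p+\epsilon\delta'm_*(\delta')-C\tau-o(1)\big]\big\}.
$$

On the other hand, the first entrance data have Lebesgue mass at most $e^{2\ell|\Gamma|}$, and each trajectory spends a time $O(\ell)$ outside $[0,T]$. By the Markov property at time $0$, the same weight is at most $e^{DN'T+o(TV)}\sup_zZ(z)$, with $Z$ computed for $N'$ agents.

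For small $\tau$ we have $N'\ge N$. Deleting $N'-N$ agents creates no collisions and lowers $\ln Z$ by at most $\epsilon(N'-N)T$. Now use (2), and let $\tau\to0$ and $\delta'\downarrow\hat\delta$. ∎

### Appendix C. Proof of Lemma 6

We combine martingales for the two directions of $x$, in the spirit of the forward–backward decomposition of [21].

Fix a tiling, and consider the difference of the two sides of one relation in (9) or (10), before averaging. Integrate it over the reference points whose window lies in the $k$th square. After division by $CR^2$, the result is a functional $X_k$ of that diagram. It has one of the forms

$$
\sum_{\rm births}\psi-p\sum_{\rm lanes}\iint\psi\,dt\,dx,\qquad
\sum_{\rm meetings}\psi\,(\mathbf 1_{\rm collision}-q),\qquad
\sum_{\rm hops}\psi-\nu\int\sum_{\text{possible hops}}\psi\,dx,
$$

or is the mirror image of one of these. Here $|\psi|\le1$, and $\psi$ is predictable for the corresponding sideways process. A meeting is a death or a collision.

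Under that process, $X_k$ is the final value of a martingale, apart from a contribution of at most $N$ from the prescribed births. Put

$$
Y_k=2p\ell^2|\Gamma|+n_b+n_d+n_c+\bar\nu|\gamma_k|.
$$

The exponential supermartingale and the inequality $e^v\le1+v+v^2$ for $|v|\le1$ give

$$
\int\exp\big(\theta X_k-\theta^2Y_k-|\theta|N\big)\,dS_{\omega_k}\le1,\qquad|\theta|\le1.
$$

This holds for every component of the mixture, and so for the mixture itself. For the mirror-image functionals we use $S'_{\omega_k}$.

Apply the entropy inequality $E_\mu f\le H(\mu|\mu')+\ln E_{\mu'}e^f$, with both signs of $\theta$, and sum over $k$. By (7), for $0<\theta\le1$,

$$
\Big|\sum_kE_QX_k\Big|\le\frac{\eta TV}{\theta}+\theta\sum_kE_QY_k+\frac{NT}{\ell}. \tag{C.1}
$$

Since $\eta\le1$, both $H(Q|P_z)$ and $E_Q\mathcal N$ are at most $CTV$. Under $P_z$ the total number of reversals and hops is Poisson with mean $(D+\bar\nu)NT$. The entropy inequality therefore gives

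$$
E_Q[\text{reversals}+\text{hops}]\le H(Q|P_z)+(e-1)(D+\bar\nu)NT\le CTV. \tag{C.2}
$$

Thus $\sum_kE_QY_k\le CTV$. With $\theta=\sqrt\eta$, the right side of (C.1) is at most $C\sqrt\eta\,TV$.

Finally, shift the tiling uniformly at random. Every window lies in a single square with the same probability $(1-3R/\ell)^2\ge1/2$, and that square is contained in $0<t<T$. Averaging over the shift and dividing by this probability proves (9) and (10). ∎

### Appendix D. Proof of long-range order

We work along an optimal sequence with $\epsilon=0$ and $h\ge1$, so $\eta\to0$. The lengths $R,w,r\ge1$ are fixed during the thermodynamic limit. Suppose first that $d\ge2$ and $\nu>0$.

**Neighbouring lanes agree.** Let $y'$ be a neighbour of the reference lane $y$. Put

$$
k=n_+^y(x)-n_+^{y'}(x),\qquad \psi(k)=\max\{-1,\min\{1,k/\sqrt R\}\}.
$$

Apply (10) to the counted passages with heading $+1$, taking as test function $\psi(k)$ evaluated without the hopping line. This gives

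$$
\int_{-R}^{R}\big\langle n_+^y\,\psi(k-1)-n_+^{y'}\,\psi(k+1)\big\rangle\,dx=o(1).
$$

The Lipschitz constant of $\psi$ is $R^{-1/2}$, and the mean counts are $O(R)$. Hence the average over $x$ of $\langle k\psi(k)\rangle$ is at most $C\sqrt R+o(1)$. Also $|k|\le k\psi(k)+\sqrt R$.

Changing $x$ amounts to translating the reference point, which changes $\langle|k|\rangle$ by $o(1)$. The bound therefore holds at $x=0$. The same argument applies to $n_-$, so

$$
\limsup\langle|J_y-J_{y'}|\rangle\le C\sqrt R. \tag{D.1}
$$

**From flux to polarization.** Let $S$ be a cube of $w^{d-1}$ lanes containing $y$. Let $J_S(x)$ be the net flux through $\{x\}\times S$ during $[0,2R]$. By (15) and (D.1),

$$
\liminf\frac{\langle|J_S(0)|\rangle}{|S|}\ge2R(\delta-\delta_c)-Cw\sqrt R.
$$

Agents are conserved. For $0\le x\le r$, the difference $|J_S(x)-J_S(0)|$ is therefore at most the sum of the populations of $[0,r]\times S$ at times $0$ and $2R$, plus the number of hops across its lateral boundary in between. By (C.2),

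$$
\langle|J_S(x)-J_S(0)|\rangle\le Cr|S|\,(1+R/w).
$$

Let $M(t)$ be the sum of the headings in $[0,r]\times S$. Since $\dot x_i=\sigma_i$,

$$
\int_0^{2R}M(t)\,dt=\int_0^rJ_S(x)\,dx.
$$

The last three displays imply

$$
\liminf\frac{\langle|M(0)|\rangle}{r|S|}\ge\delta-\delta_c-C\Big(\frac w{\sqrt R}+\frac rR+\frac rw\Big).
$$

Take $w$ to be a multiple of $r$ and divide $[0,r]\times S$ into cubes of side $r$. By the triangle inequality, the same lower bound holds for $\liminf\langle|M_r|\rangle/r^d$. Letting $R\to\infty$ and then $w\to\infty$ proves (4).

For $d=1$, take $S$ to be the single lane. The first step and the lateral boundary term are then absent, and the same argument applies. ∎
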